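# Beyond Variance-Dependent Best Arm Identification: A Square-Root Barrier and the Complexity of Every Bounded Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider best arm identification with $n$ arms and rewards in $[0,1]$. Lu, Tao and Zhang showed that, up to doubly logarithmic terms, $H\ln\delta^{-1}$ samples suffice, where $H=\sum_i(\sigma_i^2/\Delta_i^2+1/\Delta_i)$. They also showed that *some* instance with the given gaps and variances needs this many. We determine the optimal sample complexity of *every* instance, at every confidence level $\delta\le 0.1$, up to absolute constants. At constant confidence it is their expression evaluated after clipping each suboptimal arm at its best level. One algorithm attains the optimum on all instances up to doubly logarithmic terms. As a consequence, their bound can be improved to $\sqrt H\ln\delta^{-1}$ on some instances, and no instance allows more. We also identify the easiest instance for every vector of gaps and variances. Finally, the complexity need not be affine in $\ln\delta^{-1}$: on the range $\delta\ge 1/n$ it can follow any nondecreasing concave profile, such as $n\sqrt{\ln\delta^{-1}}$.

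## 1 Introduction

A stochastic bandit instance $I$ consists of $n\ge2$ arms. Sampling arm $i$ produces an independent copy of a reward $X_i\in[0,1]$ with unknown law $P_i$, mean $\theta_i$ and variance $\sigma_i^2$. An algorithm is *$\delta$-correct* if, on every instance with a unique largest mean, it stops and names that arm with probability at least $1-\delta$. In the analysis we number the arms so that $\theta_1>\theta_2\ge\dots\ge\theta_n$, and we put $\Delta_i=\theta_1-\theta_i$ for $i\ge2$ and $\Delta_1=\Delta_2$. Throughout, $\delta\le0.1$ and

$$L=\ln\delta^{-1},\qquad h_i=\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i},\qquad H=\sum_{i=1}^n h_i .$$

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

Lu, Tao and Zhang [LTZ21] gave a $\delta$-correct algorithm with sample complexity

$$O\Big(\sum_{i=1}^n h_i\big(L+\ln\ln(3/\Delta_i)\big)\Big).\tag{1}$$

For each choice of gaps and variances below $0.1$, they constructed one instance that requires $\Omega(HL)$ samples. This leaves open how much smaller the complexity can be on the other instances with the same parameters. We answer that question by computing

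$$\mathcal L(I,\delta)=\inf_{\mathbb A\ \delta\text{-correct}}\ \mathbb E\big[\text{number of samples of }\mathbb A\text{ on }I\big].$$

The algorithm in this infimum may be tuned to $I$, labels included, but it must be correct on all instances. A lower bound on $\mathcal L$ therefore limits every possible improvement of (1).

### 1.1 Related Works

The gap-dependent bound $O(\sum_i\Delta_i^{-2}(L+\ln\ln\Delta_i^{-1}))$ is due to [KKS13, JMNB14]. For unit-variance Gaussian arms, [CLQ17] refined the doubly logarithmic terms, and [AKL26, YZZ26] settled them by proving the gap-entropy conjecture. Their benchmark is averaged over relabelings of the arms. In the Gaussian model the gaps determine the instance up to translation, so the question studied here does not arise.

For bounded rewards, the closest finite-confidence results are (1) and the Chernoff-information bound of [TNM17]. Example 1 below shows that both can exceed the optimum polynomially. As $\delta\to0$ with the instance fixed, the complexity is governed by Kullback–Leibler (KL) divergences [GK16, AJG20, JDB+22]; see also [DS26] for general models. We show that this asymptotic answer can be too small by a factor $\ln n$ at constant confidence, and never by more.

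Our tools come from hypothesis testing. For two simple hypotheses, [PJL24, KPJ25] express the sample complexity through a Hellinger divergence whose order depends on the error probabilities, and we borrow this choice of order. The duality between such divergences and power-utility betting appears in [LRR25]; its KL case for bounded means is in [HT10]. Confidence bounds built from mixtures of bets are developed in [WR24, OJ24]. Orabona [Ora26] gives sharp stopping times for these mixtures as $\delta\to0$ with the tested mean fixed. Our examples lie in a different regime, where the tested mean approaches $1$ and one observation can carry more evidence than the test needs.

### 1.2 Our Results

For $m<1$ and $\alpha\in[0,1]$, define

$$F_{\alpha,m}(x)=1+\alpha\,\frac{m-x}{1-m}=1-\alpha+\alpha\,\frac{1-x}{1-m}.$$

This is the return of a bet that the mean is below $m$. For a threshold $m\in(\theta_2,\theta_1)$ and $i\ge2$, let

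$$R_i(m,s)=\max_{\alpha\in[0,1]}\mathbb E\big[1-F_{\alpha,m}(X_i)^{-s}\big],\qquad K_i(m)=\max_{\alpha\in[0,1]}\mathbb E\ln F_{\alpha,m}(X_i),$$

with $0^{-s}=\infty$. Write $v(\gamma)=\sigma_1^2/\gamma^2+1/\gamma$. For $\ell\ge2$ define the arm costs and their optimal sum:

$$N_1(m,\ell)=\ell\,v(\theta_1-m),\qquad N_i(m,\ell)=\frac1{R_i(m,1/\ell)}\ \ (i\ge2),\qquad \Gamma(I,\ell)=\inf_{\theta_2<m<\theta_1}\sum_{i=1}^nN_i(m,\ell).$$

**Theorem 1.1.** *For every instance and every $\delta\le0.1$, we have $\mathcal L(I,\delta)\asymp\Gamma(I,L)$. In particular,*

$$\mathcal L(I,0.1)\asymp\inf_{\theta_2<m<\theta_1}\Bigg\{v(\theta_1-m)+\sum_{i\ge2}\ \inf_{B\le1:\ d_{i,B}>0}\bigg(\frac{\sigma_{i,B}^2}{d_{i,B}^2}+\frac{B}{d_{i,B}}\bigg)\Bigg\},\tag{2}$$

*where $\sigma_{i,B}^2$ is the variance of the clipped loss $\min\{1-X_i,B\}$, and $d_{i,B}$ is its mean minus $1-m$.*

Taking $B=1$ and $m=(\theta_1+\theta_2)/2$ in (2) gives $H$ up to constants. At constant confidence, then, moving the threshold and clipping account for every possible improvement on $H$.

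A single algorithm nearly attains $\Gamma$. Let

$$\widetilde\Gamma(I,\delta)=\inf_{\theta_2<m<\theta_1}\sum_{i=1}^nN_i(m,\ell_i),\qquad \ell_i=L+\ln\ln\big(3N_i(m,L)\big).$$

**Theorem 1.2.** *There is an algorithm, given only $n$ and $\delta$, that with probability at least $1-\delta$ returns the best arm after $O(\widetilde\Gamma(I,\delta))$ samples. Its expected number of samples is also $O(\widetilde\Gamma(I,\delta))$. The quantity $\widetilde\Gamma$ satisfies the bound (1), and*

$$\widetilde\Gamma(I,\delta)\le\Big(1+\frac{\ln\ln(3\Gamma(I,L))}{L}\Big)\,\Gamma(I,L).\tag{3}$$

Some doubly logarithmic overhead is unavoidable for a single algorithm, even with two arms [Far64]. The next theorem says how far (1) can be improved.

**Theorem 1.3.**

*(a) Every instance satisfies*

$$L\cdot\max\Big\{\sqrt H,\ \frac Hn,\ (1-\theta_1)H\Big\}\ \lesssim\ \mathcal L(I,\delta)\ \lesssim\ LH .$$

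*(b) Fix gaps and variances that some instance realizes. Let $I^\star$ realize them with the largest possible value of $\theta_1$, and with each arm supported on $0$ and at most one other point. Then $\mathcal L(I^\star,\delta)\lesssim\mathcal L(I,\delta)$ for every instance $I$ with these parameters and every $\delta\le0.1$.*

By (a), the bound (1) is optimal up to its doubly logarithmic terms on every instance with two arms, and on every instance with $\theta_1\le0.9$. Part (b) identifies $\Gamma(I^\star,L)$ as the best lower bound valid for *all* instances with given gaps and variances. The square root in (a) is attained.

**Example 1.** Let $n\ge4$. Let $1-X_1$ be uniform on $[0,2/n]$, and let $1-X_i$ be uniform on $[0,4/n]$ for $i\ge2$. Then $H\asymp n^2$ and $\mathcal L(I,\delta)\asymp nL$. Our algorithm uses $O(n(L+\ln\ln n))$ samples, whereas (1) and the bound of [TNM17] are both $\Omega(n^2L)$.

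**Example 2.** The example in [LTZ21] has Bernoulli arms with $\theta_i=1-i/n$, and their bound for it is $O(n\ln n\,(L+\ln\ln n))$. For $n\ge3$ its true complexity is

$$\mathcal L(I,\delta)\asymp n\ln n+nL\ln\ln n,$$

and our algorithm attains this up to a constant factor.

Our last result concerns the dependence on $\delta$. Define the KL complexity

$$\Lambda(I)=\inf_{\theta_2<m<\theta_1}\Big\{v(\theta_1-m)+\sum_{i\ge2}\frac1{K_i(m)}\Big\}.$$

**Theorem 1.4.**

*(a) Every instance satisfies $L\Lambda\lesssim\mathcal L(I,\delta)\lesssim(L+\ln n)\Lambda$. There are Bernoulli instances with $\mathcal L(I,0.1)\asymp\Lambda\ln n\asymp n^2$.*

*(b) Let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\varphi(1)=1$ and $\varphi(x)/x$ nonincreasing. For every $n\ge10$ there is one instance with $n$ arms such that*

$$\mathcal L(I,\delta)\asymp n\,\varphi(\ln\delta^{-1})\qquad\text{for all }1/n\le\delta\le0.1 .$$

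Part (b) is as general as possible. For $\delta\le1/n$, part (a) forces linear growth in $L$. Moreover, on every instance $\Gamma(I,\ell)$ is nondecreasing in $\ell$ and $\Gamma(I,\ell)/\ell$ is nonincreasing (Lemma 2.1), so no other profiles occur.

### 1.3 Organization and Proof Outline

Section 2 studies the cost $1/R$ of showing that one arm lies below a threshold. Section 3 combines these tests to prove $\mathcal L\lesssim\Gamma$.

Section 4 removes the knowledge of the instance. Its main difficulty is the high-probability guarantee. The test of arm $i$ has an exponential tail at scale $N_i$, so summing the tails directly would add $L\max_iN_i$. We avoid this term by raising the threshold slightly and using a different exponent $s$ for each arm.

Section 5 proves $\mathcal L\gtrsim\Gamma$. The budget of an algorithm determines how far the best arm can be lowered unnoticed, and every other arm must be separated from that level. Section 6 derives Theorems 1.3 and 1.4. The examples are computed in Appendix C.

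## 2 Testing One Arm Against a Threshold

Fix a reward $X\sim P$ with mean $\theta$ and variance $\sigma^2$, a threshold $m\in(\theta,1)$, and $s\in(0,1/2]$. We drop the arm index. The lemmas of this section are proved in Appendix D.

**Lemma 2.1.**

*(a) $R(m,s)$ is nondecreasing in $m$ and in $s$, and $R(m,s)/s$ is nonincreasing in $s$. Also $R(m,s)\le\min\{1,sK(m)\}$ and $K(m)\le(m-\theta)/(1-m)$.*

*(b) With $d=m-\theta$, we have $1/R(m,s)\le\frac8s\big(\sigma^2/d^2+1/d\big)$.*

*(c) If $R(m,s)\ge r>0$, then some integer $j\ge1$ with $2^j\le4/r$ satisfies $\mathbb E[1-F_{2^{-j},m}(X)^{-s}]\ge r/4$.*

In particular, at the midpoint $m_0=(\theta_1+\theta_2)/2$,

$$N_i(m_0,\ell)\le32\,\ell\,h_i\qquad(1\le i\le n).\tag{4}$$

Suppose a bet $F$ satisfies $\mathbb E[1-F(X)^{-s}]\ge r$. For independent samples $X^{(1)},X^{(2)},\dots$, Markov's inequality applied to the power $-s$ of the product gives

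$$\Pr\Big[\prod_{k\le t}F(X^{(k)})<e^b\Big]\le e^{sb-rt}.\tag{5}$$

The matching lower bound uses the divergence

$$D_s(P,Q)=1-\int(dP)^{\frac1{1+s}}(dQ)^{\frac s{1+s}}.$$

The next lemma is a case of the duality in [LRR25]; we include a direct proof.

**Lemma 2.2.** *Some law $Q$ on $[0,1]$ has mean $m$ and satisfies $D_s(P,Q)\le R(m,s)$.*

In general $R$ can be much smaller than $sK$. The following lemma limits the loss.

**Lemma 2.3.**

*(a) If a bet $F$ attaining $K(m)$ satisfies $\ln F(X)\le1/s$ almost surely, then $R(m,s)\ge sK(m)/4$.*

*(b) For every $0<\gamma\le1-m$, we have $R(m+\gamma/2,s)\ge\frac s8\min\{K(m),\ \gamma e^{1/s}\}$.*

Finally, at $s=1/2$ the cost is a clipped variance bound. Here $\sigma_B^2$ and $d_B$ are as in Theorem 1.1.

**Lemma 2.4.** $\displaystyle \frac1{R(m,1/2)}\asymp\inf_{B\le1:\ d_B>0}\Big(\frac{\sigma_B^2}{d_B^2}+\frac B{d_B}\Big)$.

## 3 Warm-Up: An Algorithm Tuned to One Instance

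**Theorem 3.1.** $\mathcal L(I,\delta)\lesssim\Gamma(I,L)$.

*Proof.* Fix $m\in(\theta_2,\theta_1)$ and $s=1/L$. For $i\ge2$, let $F_i$ be a bet attaining $R_i(m,s)$. For arm 1, apply Lemma 2.1(b) to the reward $1-X_1$ and the threshold $1-m$. This gives a bet $F_1(x)=F_{\alpha,1-m}(1-x)$ with $\mathbb E[1-F_1(X_1)^{-s}]\ge1/(8N_1(m,L))$.

A *verifier* samples each arm $i$ in turn until the product of the values of $F_i$ reaches $2/\delta$. It then outputs arm 1. Our algorithm alternates samples between the verifier and any $(\delta/2)$-correct algorithm, and returns the first output.

Consider any instance with means $\theta'_i$ whose best arm is $j\ne1$. Either $\theta_1'\le m$ or $\theta_j'\ge m$. Accordingly, the product for arm 1 or for arm $j$ is a nonnegative supermartingale. By Proposition A.1, the verifier halts with probability at most $\delta/2$. So the combined algorithm is $\delta$-correct.

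On $I$, apply (5) with $r=1/(8N_i(m,L))$ and $sb=\ln(2/\delta)/L\le2$. The verifier's expected number of samples from arm $i$ is at most

$$\sum_{t\ge0}\min\{1,e^{2-rt}\}\le1+3/r\le32N_i(m,L).$$

Sum over $i$ and take the infimum over $m$. ∎

## 4 The Main Algorithm

We replace the tuned bets by a mixture. Let $X_{i,1},X_{i,2},\dots$ be the samples that arm $i$ produces in step 1 below. For $m\in[0,1)$ set

$$W_{i,k}(m)=\sum_{j\ge1}\frac1{j(j+1)}\prod_{l\le k}F_{2^{-j},m}(X_{i,l}).$$

The upper confidence bound $U_i$ is the infimum of those $m$ for which $W_{i,k}(m)\ge8/\delta$ at some $k$ up to the current sample count. If there is no such $m$, then $U_i=1$. Note that $U_i$ never increases.

> **Algorithm BetBestArm$(n,\delta)$.** For $t=1,2,3,\dots$:
>
> 1. Sample the two arms with the largest $U_i$ once each, and update their bounds.
> 2. If $t=2^r$ for an integer $r\ge1$:
>    - Let $a$ be an arm with the largest $U_i$, and draw $t$ separate samples from it.
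>    - From these samples compute the lower bound $\underline\theta$ of Proposition A.2 at level $\delta_r=\delta/(8r(r+1))$.
>    - If $\underline\theta>\max_{i\ne a}U_i$, output $a$.

As in [SJR17, TNM17], only the best arm's upper bound has to be valid. Checking a candidate on separate samples follows the verification approach of [Kar16].

**Theorem 4.1.** *With probability at least $1-\delta$, BetBestArm outputs arm 1 after $O(\widetilde\Gamma(I,\delta))$ samples.*

### 4.1 Correctness

Let $\mathcal M$ be the event that $U_1\ge\theta_1$ at all times and that $\underline\theta\le\theta_a$ in every execution of step 2.

**Lemma 4.2.** *$\Pr[\mathcal M]\ge1-\delta/4$, and on $\mathcal M$ only arm 1 can be output.*

*Proof.* If $\theta_1=1$, then $W_{1,k}(m)\le1$ almost surely for all $k$ and $m$, so $U_1=1$. Otherwise $W_{1,k}(\theta_1)$ is a nonnegative martingale starting at 1. Since $W_{1,k}(m)$ is nondecreasing in $m$, Proposition A.1 shows that $U_1$ ever falls below $\theta_1$ with probability at most $\delta/8$.

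The lower bounds fail with total probability at most $\sum_r\delta_r=\delta/8$. On $\mathcal M$, an output $a\ne1$ would give $\theta_a\ge\underline\theta>U_1\ge\theta_1$, which is impossible. ∎

### 4.2 Sample Complexity

Choose $m$ such that the numbers $M_i=N_i(m,\ell_i)$ have sum $M\le2\widetilde\Gamma$. Put $\gamma=\theta_1-m$ and $m'=m+\gamma/2$. For $i\ge2$, let $\tau_i$ be the first $k$ with $W_{i,k}(m')\ge8/\delta$, computed on the infinite reward sequence of arm $i$. These variables are independent.

**Lemma 4.3.** *With probability at least $1-\delta^2$, we have $\sum_{i\ge2}\tau_i\lesssim M$.*

*Proof.* Define

$$\rho_i=\max\Big\{\frac1{M_i},\frac L{2M}\Big\},\qquad s_i=\frac{\rho_iM_i}{\ell_i}\le\frac12 .$$

We first show that $R_i(m',s_i)\ge\rho_i/8$. If $\rho_i=1/M_i$, then $s_i=1/\ell_i$, and the claim follows from monotonicity in $m$. Otherwise $\rho_i=L/(2M)\le\gamma$, because $M\ge M_1\ge L/\gamma$. Lemma 2.1(a) gives $K_i(m)\ge\ell_i/M_i$, so $s_iK_i(m)\ge\rho_i$. Since $se^{1/s}\ge1$, Lemma 2.3(b) proves the claim.

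By Lemma 2.1(c), some $j$ with $2^j\le32M_i$ satisfies

$$\mathbb E\big[1-F_{2^{-j},m'}(X_i)^{-s_i}\big]\ge\rho_i/32.$$

The mixture reaches $8/\delta$ once its $j$-th product reaches $e^b$, where $b=\ln(8j(j+1)/\delta)$. We have $M_i\le(\ell_i/L)N_i(m,L)\le2N_i(m,L)^2$, so $j\lesssim\ln(3N_i(m,L))$. Hence $b\le C\ell_i$ for an absolute constant $C$, and $s_ib\le C\rho_iM_i$. By (5), for all integers $t\ge0$,

$$\Pr[\tau_i>t]\le\exp\big(-\rho_i(t-32CM_i)/32\big).$$

Thus $\tau_i$ is stochastically dominated by $1+32CM_i+32\xi_i/\rho_i$, where the $\xi_i$ are independent standard exponential variables.

Let $\kappa=L/(4M)$. Then $\kappa/\rho_i\le1/2$ and $\sum_i1/\rho_i\le M$. Using $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$,

$$\Pr\Big[\sum_{i\ge2}\frac{\xi_i}{\rho_i}>10M\Big]\le e^{-10\kappa M}\prod_{i\ge2}\Big(1-\frac\kappa{\rho_i}\Big)^{-1}\le e^{-8\kappa M}=\delta^2 .$$

Since every $M_i\ge1$, the lemma follows. ∎

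*Proof of Theorem 4.1.* While some suboptimal arm has $U_i>m'$, step 1 samples at least one such arm, and that arm has been sampled fewer than $\tau_i$ times. So after $\sum_{i\ge2}\tau_i$ iterations, every suboptimal arm has $U_i\le m'$.

Let $t=2^r$ be the least power of two that is at least $C'M$, for a large absolute constant $C'$. On $\mathcal M$ and the event of Lemma 4.3, if iteration $t$ is reached, then $a=1$ and $\max_{i\ge2}U_i\le m'$.

Put $x=t/v(\gamma)$, so that $x\ge C'\ell_1$. Since $1+r\le(1+\log_2x)(1+\log_2v(\gamma))$ and $v(\gamma)\le N_1(m,L)$,

$$\ln(2/\delta_r)\lesssim\ell_1+\ln(1+\log_2x).$$

For $C'$ large enough, $t=x\,v(\gamma)$ therefore meets the requirement of Proposition A.2 with $\epsilon=\gamma/2$. So $\underline\theta>m'$ except with probability $2\delta_r\le\delta/8$, and the algorithm halts.

By then it has used at most $4t\lesssim M$ samples. The total failure probability is at most $\delta/4+\delta^2+\delta/8<\delta$. ∎

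*Proof of Theorem 1.2.* Appendix B converts Theorem 4.1 into a guarantee that also holds in expectation. Lemma 2.1(a) gives $N_i(m,\ell_i)\le(\ell_i/L)N_i(m,L)$. Applying this along thresholds that approach the infimum in $\Gamma$ proves (3).

At $m=m_0$, (4) and $h_i\le2/\Delta_i^2$ give $\ell_i\lesssim L+\ln\ln(3/\Delta_i)$. A second use of (4) shows that $\widetilde\Gamma$ satisfies (1). ∎

## 5 The Lower Bound

**Theorem 5.1.** $\mathcal L(I,\delta)\gtrsim\Gamma(I,L)$.

Fix a $\delta$-correct algorithm. Let $t_i$ be its expected number of samples from arm $i$ on $I$. We may assume that $t=\sum_it_i$ is finite. Write $D=D_{1/L}$ and $\rho=L/(L+1)>2/3$. Jensen's inequality gives $1-D(P,Q)\ge e^{-(1-\rho)\mathrm{KL}(P,Q)}$, and hence

$$D(P,Q)\le\mathrm{KL}(P,Q)/L.\tag{6}$$

**Lemma 5.2.** *Let $i\ge2$. Let $Q_1,Q_i$ be laws on $[0,1]$ whose means satisfy $\mu_i>\mu_1$ and $\mu_i\ge\theta_2$. Then*

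$$t_1D(P_1,Q_1)+t_iD(P_i,Q_i)\ge1/150 .$$

*Proof.* We may assume $\mu_i>\theta_2$. Otherwise, mix $Q_i$ with mass $\epsilon$ at the point 1, which increases $D(P_i,Q_i)$ by at most $\epsilon$, and let $\epsilon\to0$. Replacing $P_1,P_i$ by $Q_1,Q_i$ now gives an instance $I'$ whose unique best arm is $i$.

For $j\in\{1,i\}$, let $k_j=\lfloor20t_j\rfloor$ and $D_j=D(P_j,Q_j)$. Let $\mathcal E$ be the event that the algorithm outputs arm 1 after at most $k_1$ samples of arm 1 and at most $k_i$ samples of arm $i$. By Markov's inequality, its probability on $I$ is $p\ge0.8$. Its probability on $I'$ is $q\le\delta$.

The event $\mathcal E$ is determined by those first $k_1+k_i$ rewards, together with independent randomness that has the same law on $I$ and $I'$. The quantity $1-D$ is multiplicative over products. Hölder's inequality on $\mathcal E$ and on its complement gives

$$(1-D_1)^{k_1}(1-D_i)^{k_i}\le p^\rho q^{1-\rho}+(1-p)^\rho(1-q)^{1-\rho}\le e^{-\rho}+0.2^\rho<0.86 .$$

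The left side is at least $1-20(t_1D_1+t_iD_i)$, which proves the lemma. ∎

The lower bound of [LTZ21] perturbs a two-point law in two ways. Both extend to an arbitrary law $P$ with mean $\theta$ and variance $\sigma^2$.

- **Tilting.** If $\sigma^2\ge2d$, the density $1\pm d(x-\theta)/\sigma^2$ defines a law $Q$ with mean $\theta\pm d$. It satisfies $\mathrm{KL}(P,Q)\le d^2/\sigma^2$, because $-\ln(1+u)\le-u+u^2$ for $u\ge-1/2$.
- **Mixing.** Add mass $w$ at a point $z\in\{0,1\}$ and renormalize. The resulting law $Q$ has mean $(\theta+wz)/(1+w)$ and satisfies $\mathrm{KL}(P,Q)\le\ln(1+w)\le w$.

Call arm $i$ *noisy* if $\sigma_i^2\ge4\Delta_i$. A noisy arm has $h_i\le\frac54\sigma_i^2/\Delta_i^2$. Any other arm has $h_i\le5/\Delta_i$.

**Lemma 5.3.**

*(a) Every noisy arm has $t_i\gtrsim Lh_i$.*

*(b) $t\gtrsim Lh_1$.*

*(c) Every arm $i\ge2$ has $t_i\gtrsim L(1-\theta_1)h_i$.*

*Proof.* Each part applies Lemma 5.2 and (6).

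(a) If $i\ge2$, tilt arm $i$ up by $2\Delta_i$ and keep arm 1 unchanged. If $i=1$, tilt arm 1 down by $2\Delta_2$ and keep arm 2 unchanged.

(b) Mix arm 1 with the point 0 and arm 2 with the point 1, both with $w=2\Delta_2$. This reverses the order of their means, so $t_1+t_2\gtrsim L/\Delta_2$. If arm 1 is noisy, use (a) instead.

(c) We may assume $\theta_1<1$. Mix arm $i$ with the point 1, using $w=2\Delta_i/(1-\theta_1)$. Its mean then exceeds $\theta_1$, so $t_i\gtrsim L(1-\theta_1)/\Delta_i$. If arm $i$ is noisy, use (a) instead. ∎

*Proof of Theorem 5.1.*

**Case 1: $\theta_1\le1/2$.** Lemma 5.3 gives $t\gtrsim LH$, and (4) gives $\Gamma(I,L)\le32LH$.

**Case 2: $\theta_1>1/2$.** Let $\gamma$ be the largest number in $(0,\Delta_2/8]$ with $Lv(\gamma)\ge6000\,t$, and set $m=\theta_1-\gamma$. By Lemma 5.3(b),

$$N_1(m,L)=Lv(\gamma)\le\max\{6000\,t,\ 64Lh_1\}\lesssim t .$$

We construct a law $Q_1$ with mean below $m$ and $\mathrm{KL}(P_1,Q_1)\le20/v(\gamma)$.

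- If $\sigma_1^2\ge4\gamma$, tilt arm 1 down by $2\gamma$. The divergence is at most $4\gamma^2/\sigma_1^2\le5/v(\gamma)$.
- Otherwise, mix arm 1 with the point 0, using $w=4\gamma\le1/2$. The mean drops by $\theta_1w/(1+w)>\gamma$, and the divergence is at most $4\gamma\le20/v(\gamma)$.

By (6), $t_1D(P_1,Q_1)\le1/300$. For each $i\ge2$, take the law $Q_i$ of mean $m$ from Lemma 2.2. Lemma 5.2 gives $t_iR_i(m,1/L)\ge1/300$, that is, $N_i(m,L)\le300\,t_i$. Summing over the arms gives $\Gamma(I,L)\lesssim t$. ∎

*Proof of Theorem 1.1.* Combine Theorems 3.1 and 5.1. Formula (2) follows from Lemma 2.4, since $N_i(m,\ln10)\asymp N_i(m,2)$ by Lemma 2.1(a). ∎

## 6 How Far the Variance-Dependent Bound Can Be Improved

### 6.1 The Square-Root Barrier

*Proof of Theorem 1.3(a).* The upper bound follows from (4) and Theorem 3.1. The lower bound $L(1-\theta_1)H$ follows from Lemma 5.3(b) and (c).

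For the other two terms, let $V$ be the sum of $h_i$ over the noisy arms, and let $G=\sum_{i\ge2}1/\Delta_i$. Then $H\le V+10G$. If $V\ge H/2$, Lemma 5.3(a) gives $\mathcal L\gtrsim LH$, which suffices because $H\ge1$.

Otherwise $G\ge H/20$. Lemma 5.3(b) gives $\mathcal L\gtrsim L/\Delta_2\ge LG/n$. Next, fix any threshold $m$ and put $\gamma=\theta_1-m$, so that $\gamma\le1-m$. Lemma 2.1(a) gives $K_i(m)\le\Delta_i/\gamma$, and hence $N_i(m,L)\ge L\gamma/\Delta_i$. Therefore

$$\sum_{i=1}^nN_i(m,L)\ge L\Big(\frac1\gamma+\gamma G\Big)\ge2L\sqrt G .$$

Theorem 5.1 completes the proof. ∎

The last display explains the barrier. Suboptimal arms become cheaper only when the threshold is close to 1, and certifying that the best arm exceeds such a threshold is expensive.

### 6.2 The Easiest Instance with Given Gaps and Variances

*Proof of Theorem 1.3(b).* A value of $\theta_1$ is feasible exactly when $\sigma_i^2\le\theta_i(1-\theta_i)$ for all $i$. The feasible values form a compact set. Let $\theta_1^\star$ be its maximum, with corresponding means $\theta_i^\star$.

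If $\sigma_i=0$, let $X_i^\star=\theta_i^\star$. Otherwise, let $X_i^\star$ have mean $\theta_i^\star$ and support $\{0,x_i\}$, where $x_i=\theta_i^\star+\sigma_i^2/\theta_i^\star\le1$. Its variance is $\sigma_i^2$, so these laws form $I^\star$.

Given $I$ and a threshold $m$, put $c=\theta_1^\star-\theta_1\ge0$ and $m^\star=m+c$. The cost of arm 1 is the same for $(I,m)$ and $(I^\star,m^\star)$. For the other arms we use the quadratic comparison behind Bennett's inequality [Ben62].

Fix $i\ge2$ and $\alpha\in(0,1)$. Put $\lambda=\alpha/(1-m)$ and

$$g(z)=\big(1+\lambda(m^\star-z)\big)^{-1/L},\qquad z\in[0,1+c].$$

The variable $Z=X_i+c$ lies in this interval and has the same mean and variance as $X_i^\star$. We claim that $\mathbb Eg(Z)\ge\mathbb Eg(X_i^\star)$. This is immediate if $\sigma_i=0$.

Otherwise, let $q$ be the quadratic that agrees with $g$ at $0$ and is tangent to $g$ at $x_i$. Since $g'''>0$, the interpolation remainder satisfies

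$$g(z)-q(z)=\tfrac16g'''(\zeta)\,z(z-x_i)^2\ge0$$

for some $\zeta$ in the interval. Hence $\mathbb Eg(Z)\ge\mathbb Eq(Z)=\mathbb Eq(X_i^\star)=\mathbb Eg(X_i^\star)$, as claimed.

Now $g(Z)=F_{\alpha,m}(X_i)^{-1/L}$ and $g(X_i^\star)=F_{\alpha^\star,m^\star}(X_i^\star)^{-1/L}$, where $\alpha^\star=\lambda(1-m^\star)\le1$. The maximum defining $R_i$ equals the supremum over $\alpha\in(0,1)$; see Appendix D. So $R_i$ is at least as large for $(I^\star,m^\star)$ as for $(I,m)$. Thus $\Gamma(I^\star,L)\le\Gamma(I,L)$, and Theorem 1.1 applies. ∎

### 6.3 Dependence on the Confidence Level

*Proof of Theorem 1.4(a).* Lemma 2.1(a) gives $\Gamma(I,L)\ge L\Lambda$.

For the upper bound, let $\ell=L+\ln n$. Fix $m$, and put $\gamma=\theta_1-m$ and $m'=m+\gamma/2$. Then $N_1(m',\ell)\le4\ell v(\gamma)$. For $i\ge2$, Lemma 2.3(b) gives

$$N_i(m',\ell)\le8\ell\Big(\frac1{K_i(m)}+\frac{e^{-\ell}}\gamma\Big).$$

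Since $ne^{-\ell}/\gamma\le v(\gamma)$, we obtain $\Gamma(I,L)\le\Gamma(I,\ell)\le12\ell\Lambda$. The Bernoulli instances are given in Appendix C. ∎

*Proof of Theorem 1.4(b).* We design arms on which one sample carries a random amount $Z$ of evidence, of which only $\min\{Z,L\}$ is useful.

Let $\psi_0(x)=x/\varphi(x)$. This function is nondecreasing, $\psi_0(x)/x$ is nonincreasing, and $1\le\psi_0(x)\le x$. For $u\ge0$ define

$$\psi(u)=\min\Big\{u,\ \inf_{x\ge1}\psi_0(x)\Big(1+\frac ux\Big)\Big\}.$$

Then $\psi$ is concave and nondecreasing, and $\psi(u)=u$ on $[0,1]$. For $u\ge1$ we have $\psi_0(u)\le\psi(u)\le2\psi_0(u)$. The upper bound comes from $x=u$. The lower bound comes from the two monotonicity properties, used for $x\ge u$ and $x\le u$ respectively.

Let $J=\frac12\ln n>1$. Let $Z\in[1,J]$ be a random variable whose tail $\Pr[Z>u]$ equals the right derivative of $\psi$ at $u$, for $0\le u<J$. Then $\mathbb E\min\{Z,L\}=\psi(\min\{L,J\})$. For $L\le\ln n=2J$, concavity places this value between $\psi(L)/2$ and $\psi(L)$. Hence

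$$\frac1{2\varphi(L)}\le\mathbb E\min\{Z/L,1\}\le\frac2{\varphi(L)}.\tag{7}$$

Put $\epsilon=1/(2\sqrt n)$. Arm 1 always pays $1-\epsilon$. Every other arm pays a copy of $1-2\epsilon e^Z\in[0,1]$.

Every threshold has $1-m>\epsilon$, so every bet satisfies $F_{\alpha,m}(X_i)\le2e^Z\le e^{2Z}$. By (7),

$$R_i(m,1/L)\le\mathbb E[1-e^{-2Z/L}]\le4/\varphi(L).$$

Thus $\Gamma(I,L)\ge(n-1)\varphi(L)/4$.

For the upper bound, take $m=1-2\epsilon$ and $\alpha=1$. Then $F_{\alpha,m}(X_i)=e^Z$, and

$$R_i(m,1/L)\ge\mathbb E[1-e^{-Z/L}]\ge1/(4\varphi(L)).$$

Also $N_1(m,L)=L/\epsilon\le2\sqrt n\ln n\le2n$. So $\Gamma(I,L)\le6n\varphi(L)$, and Theorem 1.1 applies. ∎

## 7 Conclusion and Future Works

We have determined the optimal sample complexity of every bounded instance up to constants. It lies between $\sqrt H\ln\delta^{-1}$ and $H\ln\delta^{-1}$, and both extremes occur.

We have not determined the exact doubly logarithmic price of not knowing the instance. For the benchmark averaged over relabelings, our results give the lower bound $\Gamma$ and the upper bound $\widetilde\Gamma$. Closing that gap for bounded rewards would be the analogue of [AKL26, YZZ26]. We have also made no attempt to optimize constants.

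## Appendix A: Concentration Inequalities

**Proposition A.1 (Ville's inequality).** *A nonnegative supermartingale that starts at 1 ever reaches $1/\beta$ with probability at most $\beta$.*

**Proposition A.2 ([MP09], Theorems 4 and 10).** *Take $t\ge2$ i.i.d. samples in $[0,1]$ with mean $\theta$ and variance $\sigma^2$. Let $\bar X$ be their mean and $\hat V$ their unbiased sample variance, and set*

$$w=\sqrt{\frac{2\hat V\ln(2/\beta)}t}+\frac{7\ln(2/\beta)}{3(t-1)},\qquad\underline\theta=\bar X-w .$$

*Each of the following holds with probability at least $1-\beta$:*

$$\underline\theta\le\theta,\qquad \bar X\ge\theta-w,\qquad \sqrt{\hat V}\le\sigma+\sqrt{2\ln(1/\beta)/(t-1)}.$$

The last two inequalities give $\theta-\underline\theta\lesssim\sigma\sqrt{\ln(2/\beta)/t}+\ln(2/\beta)/t$. So, for an absolute constant $C$, we have $\underline\theta>\theta-\epsilon$ with probability at least $1-2\beta$ whenever $t\ge C(\sigma^2/\epsilon^2+1/\epsilon)\ln(2/\beta)$.

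## Appendix B: Expected Sample Complexity

We use the interleaving device of [CLQ17], which is also used in [LTZ21]. Run independent copies BetBestArm$(n,\delta/2^k)$ for $k\ge1$. Copy $k$ advances by one sample at every $2^k$-th tick, and the first output is returned. If copy $k$ halts after $T_k$ samples, the total number of samples is at most $2^k(T_k+1)$.

Replacing $\delta$ by $\delta/2^k$ multiplies $N_i(m,L)$ by at most $k+1$. It therefore increases $\ell_i$ by at most $2k\le k\ell_i$. By Lemma 2.1(a),

$$\widetilde\Gamma(I,\delta/2^k)\le(k+1)\widetilde\Gamma(I,\delta).$$

With probability at least $1-\delta$, every copy meets the guarantee of Theorem 4.1. The output is then correct, and copy 1 bounds the total by $O(\widetilde\Gamma)$.

Almost surely some copy meets its guarantee. The first such copy has index $k$ with probability at most $0.1^{k-1}$. So the expected total is at most a constant times

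$$\sum_{k\ge1}0.1^{k-1}\,2^k(k+1)\,\widetilde\Gamma\lesssim\widetilde\Gamma .$$

## Appendix C: Calculation for the Examples

**Example 1.** All gaps equal $1/n$ and all variances are at most $4/(3n^2)$, so $H\asymp n^2$.

Take $m=1-3/(2n)$ and $B=4/n$. For $i\ge2$ we have $d_{i,B}=1/(2n)$, and Lemma 2.4 gives $N_i(m,2)\lesssim1$. Hence $N_i(m,\ell)\lesssim\ell$, while $N_1(m,\ell)\lesssim n\ell$. It follows that $\Gamma\lesssim nL$ and $\widetilde\Gamma\lesssim n(L+\ln\ln n)$. Theorem 1.3(a) gives $\mathcal L\gtrsim nL$.

The bound of [TNM17] charges each arm $i\ge2$ at least order $L/D_i^*$, where $D_i^*$ is the Chernoff information between $\mathrm{Ber}(\theta_i)$ and a Bernoulli law of larger mean. Since $D_i^*\le\ln(1/\theta_i)\le4/n$, that bound is $\Omega(n^2L)$.

The remaining examples use the following lemma.

**Lemma C.1.** *A Bernoulli arm $i\ge2$ has $N_i(m,\ell)\asymp1/\Delta_i+\ell/K_i(m)$. Consequently, Bernoulli instances satisfy $\mathcal L(I,\delta)\asymp\sum_{i\ge2}1/\Delta_i+L\Lambda$.*

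*Proof.* Put $q=1-\theta_i$, $\eta=1-m$ and $s=1/\ell$, so that $0<q-\eta\le\Delta_i\le q$. The bet attaining $K_i(m)$ has $F(0)=q/\eta$ and $F(1)=(1-q)/(1-\eta)$. Thus $K_i(m)$ is the binary KL divergence, and

$$q\ln(q/\eta)-q+\eta\le K_i(m)\le q\ln(q/\eta).\tag{8}$$

*Upper bound on $N_i$.* If $\ln(q/\eta)\le\ell$, Lemma 2.3(a) gives $N_i\le4\ell/K_i$. Otherwise $\mathbb EF^{-s}\le q/e+\sqrt{1-q}\le1-q/8$, so $N_i\le8/\Delta_i$.

*Lower bound on $N_i$.* Lemma 2.1(a) gives $N_i\ge\ell/K_i$. If $q\ge2\eta$, then $R_i\le q\le2\Delta_i$, because every bet has $F(1)\le1$. If $q<2\eta$, then (8) gives $R_i\le K_i/2\le q(q-\eta)/(2\eta)\le\Delta_i$. ∎

**Example 2.** Here $\sum_{i\ge2}1/\Delta_i\asymp n\ln n$. Every threshold has $\eta>1/n$, so (8) gives $K_i(m)\le(i\ln i)/n$. At $\eta=3/(2n)$, (8) gives

$$K_i(m)\ge\frac{i\ln(2i/3)-i+3/2}n\gtrsim\frac{i\ln i}n\qquad(i\ge2),$$

and $v(1/(2n))\le6n$. Hence $\Lambda\asymp n\sum_{i=2}^n1/(i\ln i)\asymp n\ln\ln n$, and Lemma C.1 gives the stated complexity.

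At the same threshold, $N_i(m,L)\lesssim nL$ for all $i$, so $\ell_i\lesssim L+\ln\ln n$. Therefore

$$\widetilde\Gamma\lesssim n\ln n+(L+\ln\ln n)\,n\ln\ln n\lesssim n\ln n+nL\ln\ln n.$$

**The instances in Theorem 1.4(a).** Take Bernoulli arms with $\theta_1=1$ and $\theta_i=1-1/n$ for $i\ge2$. At $\eta=n^{-3/2}$, (8) gives $K_i(m)\gtrsim(\ln n)/n$. Hence $\Lambda\lesssim n^{3/2}+n^2/\ln n\lesssim n^2/\ln n$.

Lemma C.1 now gives $\mathcal L(I,0.1)\asymp n^2$. The reverse bound $\Lambda\ln n\gtrsim n^2$ follows from the general upper bound proved in Section 6.3.

## Appendix D: Missing Proofs in Section 2

Write $\eta=1-m$, $F_\alpha=F_{\alpha,m}(X)$ and $f(\alpha)=\mathbb EF_\alpha^{-s}$. The function $f$ is convex on $[0,1]$ and differentiable on $[0,1)$. Convexity and Fatou's lemma give $f(\alpha)\to f(1)$ as $\alpha\uparrow1$. So the maximum defining $R$ is attained, and it equals the supremum over $(0,1)$. The same holds for $K$.

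### D.1 Proof of Lemma 2.1

(a) The bet $F_{\alpha,m}(x)$ is nondecreasing in $m$. For $k\ge1$, Bernoulli's inequality gives $F_{\alpha/k}^k\ge F_\alpha$, which proves monotonicity in $s$.

For fixed $F$, the ratio $(1-F^{-s})/s$ is nonincreasing in $s$ and is at most $\ln F$. Clearly $R\le1$. Finally, $\mathbb E\ln F_\alpha\le\mathbb EF_\alpha-1\le(m-\theta)/\eta$.

(b) Take $\lambda=d/(4(\sigma^2+d))\le1/4$ and $\alpha=\lambda\eta$. With $u=\lambda(m-X)$, concavity of $z\mapsto z^s$ gives

$$1-(1+u)^{-s}\ge\frac{su}{1+u}\ge s(u-2u^2).$$

Since $\mathbb E(m-X)^2\le\sigma^2+d$, the expectation of the right side is at least $sd^2/(8(\sigma^2+d))$.

(c) Let $\alpha$ attain $R$, and put $\alpha'=\max\{\alpha,r/2\}$. If $\alpha<r/2$, then $F_{\alpha'}\ge(1-\alpha')F_\alpha$, and so

$$f(\alpha')\le\frac{1-r}{1-r/2}\le1-\frac r2.$$

If $\alpha\ge r/2$, the same conclusion is immediate. Choose $j\ge1$ with $2^{-j}\in[\alpha'/2,\alpha']$. Then $2^j\le4/r$, and convexity together with $f(0)=1$ gives $f(2^{-j})\le1-r/4$. ∎

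### D.2 Proof of Lemma 2.2

Let $\alpha^*$ minimize $f$, and put $F=F_{\alpha^*,m}$. By Lemma 2.1(b), $\alpha^*>0$. For $0<\alpha<1$,

$$\alpha f'(\alpha)=s\big(\mathbb EF_\alpha^{-1-s}-f(\alpha)\big).$$

If $\alpha^*<1$, this gives $\mathbb EF(X)^{-1-s}=f(\alpha^*)$. If $\alpha^*=1$, then $f'\le0$ on $(0,1)$, and Fatou's lemma gives $\mathbb EF(X)^{-1-s}\le f(1)$.

Let $Q$ have density $F^{-1-s}/f(\alpha^*)$ with respect to $P$, and place any missing mass at $x=1$. Mass can be missing only when $\alpha^*=1$, and then $F(1)=0$. In both cases $\int F\,dQ=1$, which says that $Q$ has mean $m$. Finally,

$$1-D_s(P,Q)\ge\mathbb E[F(X)^{-s}]\,f(\alpha^*)^{-\frac s{1+s}}=f(\alpha^*)^{\frac1{1+s}}\ge f(\alpha^*)=1-R(m,s).\qquad∎$$

### D.3 Proof of Lemma 2.3

Let $F=F_{\alpha^*}$ attain $K(m)$. Since $K(m)>0$, we have $\alpha^*>0$. For $0<\alpha<\alpha^*$, the derivative of $\mathbb E\ln F_\alpha$ is $(1-\mathbb E[1/F_\alpha])/\alpha$, and it is nonnegative. Fatou's lemma therefore gives

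$$\mathbb E[1/F]\le1.\tag{9}$$

(a) We claim that

$$\frac{1-e^{-su}}s\ge\frac u4+\frac34(1-e^{-u})\qquad\text{for all }u\le1/s .$$

The two sides agree at $u=0$. With $z=e^{-su}$, the derivative of their difference is $z-\frac14-\frac34z^{1/s}$. We compare it with

$$z-\tfrac14-\tfrac34z^2=\tfrac14(1-z)(3z-1).$$

For $u\le0$ we have $z\ge1$, so the derivative is at most this expression, which is nonpositive. For $0\le u\le1/s$ we have $1/3<z\le1$, so the derivative is at least this expression, which is nonnegative. This proves the claim.

Substitute $u=\ln F$, take expectations, and use (9).

(b) If the hypothesis of (a) holds, use (a) and monotonicity in $m$. Otherwise put $\lambda=\alpha^*/\eta$. Since $F\le1+\lambda$, we have $\lambda>e^{1/s}-1\ge e^{1/s}/2$.

Let $y=\lambda\gamma/2\le1/2$. Then $F+y=1+\lambda(m+\gamma/2-X)$ is an admissible bet at the threshold $m+\gamma/2$. The map $z\mapsto(z/(1+yz))^s$ is concave and increasing. Applying Jensen's inequality at $z=1/F$ and using (9) gives $\mathbb E(F+y)^{-s}\le(1+y)^{-s}$. Therefore

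$$R(m+\gamma/2,s)\ge1-(1+y)^{-s}\ge\frac{sy}2\ge\frac{s\gamma e^{1/s}}8.\qquad∎$$

### D.4 Proof of Lemma 2.4

Let $Y=1-X$. Allowing $B>1$ does not change the infimum, because $B=1$ is then at least as good.

*Upper bound.* Suppose $d_B>0$. Consider the reward $X'=1-\min\{Y,B\}/B$ and the threshold $m'=1-\eta/B$. The gap between them is $d_B/B$, and the variance of $X'$ is $\sigma_B^2/B^2$. Moreover, $F_{\alpha,m'}(X')\le F_{\alpha,m}(X)$ for every $\alpha$. Lemma 2.1(b), applied to $X'$, gives

$$\frac1{R(m,1/2)}\le16\Big(\frac{\sigma_B^2}{d_B^2}+\frac B{d_B}\Big).$$

*Lower bound.* For $u\ge-1$ and $\bar u=\min\{u,4\}$,

$$1-(1+u)^{-1/2}\le\frac{\bar u}2-\frac{\bar u^2}{200}.$$

On $(-1,4]$ this holds because the second derivative of the left side is below $-1/100$. For $u>4$ the right side exceeds 1, and at $u=-1$ the left side is $-\infty$.

Let $\alpha$ attain $R=R(m,1/2)$. Put $\lambda=\alpha/\eta$ and $B=\eta+4/\lambda\le5/\lambda$. Substituting $u=\lambda(Y-\eta)$ and taking expectations gives

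$$0<R\le\frac{\lambda d_B}2-\frac{\lambda^2\sigma_B^2}{200}.$$

It follows that $d_B>0$, that $R\le5d_B/(2B)$, and that $R\,\sigma_B^2\le\frac{25}2d_B^2$. Hence $\sigma_B^2/d_B^2+B/d_B\le15/R$. ∎
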